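# Communication-Free Graph Coverage: Approaching 1 − 1/e in Polynomial Time and the Optimum in the Long Run

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study mobile agents that cover an unknown connected graph without communicating. An agent senses its own neighborhood and one bit, which tells whether another agent is in range. Yazıcıoğlu, Egerstedt and Shamma gave an algorithm for this problem with an asymptotic optimality claim under a graph-dependent tuning condition. We show that their condition is not sufficient, and we repair it. We then give a new algorithm with a single parameter $L$, whose agents use memory polynomial in $L$ and make graph-wide excursions. As $L\to\infty$, only coverage maximizers are stochastically stable, on every connected graph. If $L$ bounds the numbers of nodes and agents and the agents are switched on together, then from any initial positions the expected coverage is at least $1-1/e-O(\ln\ln L/\ln L)$ times the optimum, at all times beyond a polynomial in $L$. No efficiently computable rule improves the constant $1-1/e$ in polynomial time unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

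## I. Introduction

Mobile agents that protect or maintain a network often have to choose their locations without a coordinator. On continuous domains, a standard method is to descend to a locally optimal Voronoi configuration (e.g., [2]). On discrete domains, one can design a potential game and use a learning rule to select its global maximizers (e.g., [3]–[5]).

The closest work to ours is that of Yazıcıoğlu, Egerstedt and Shamma [1]. In their communication-free coverage maximization (CFCM) algorithm, an agent estimates its utility by walking through its neighborhood. Simultaneous experiments corrupt these estimates, so experiments start with a small probability $\epsilon^r$, where $\epsilon$ is the decision noise. Their main result [1, Theorem 5.8] states that the stochastically stable states maximize coverage if $r>\nu(\mathcal G)$. The number $\nu(\mathcal G)$ depends on the unknown graph and can be linear in its size. No finite-time guarantee is given.

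Other results assume more information. Simultaneous updates are resolved in [6] by exchanging priorities. The finite-time bounds for log-linear learning in [7] assume one update at a time and access to utilities, and they are exponential in the number of players or of actions. For approximate coverage, the centralized greedy ratio $1-1/e$ [8] is optimal under standard complexity assumptions [9], whereas the standard guarantee for equilibria with marginal-contribution utilities is $1/2$ [10]. Distributed methods reach $1-1/e$ by counting the agents that cover each node [11] or by exchanging messages [12].

This paper keeps the sensing and motion model of [1] and strengthens its main theorem in three ways. Let $n$ and $m$ be the numbers of nodes and agents. Our algorithm has one parameter $L$ and uses the noise $\epsilon=e^{-L^2}$.

1. Only coverage maximizers are stochastically stable, with no graph-dependent exponent to tune. The mean time between experiments is polylogarithmic in $1/\epsilon$, instead of $\epsilon^{-r}$.
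2. For $L\ge\max\{n,m\}$, coverage is maximal with probability $1-O(1/L)$ after an explicit, exponentially long time.
3. For such $L$, if the agents are switched on together, the same run has expected ratio at least $1-1/e-O(\ln\ln L/\ln L)$ at every time $t\ge 2L^{33}$.

We also show that the theorem of [1] can fail for $\nu(\mathcal G)<r<\frac43\nu(\mathcal G)-O(1)$, and that it holds for $r\ge2\nu(\mathcal G)$.

The improvements have a price. Our agents keep counters and store walks of length polynomial in $L$, and their experiments range over the whole graph. The exponents are large and have not been optimized, so the contribution is theoretical.

Section II states the problem, and Section III recalls the associated game. Section IV examines CFCM. Section V presents the new algorithm and proves the main result, Theorem 5.8. Section VI concludes.

## II. Distributed Graph Coverage

### A. Graph Theory Concepts

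Throughout, $\mathcal G=(V,E)$ is a connected undirected graph with $n$ nodes and distance $d$. For a fixed integer $\delta\ge1$, the *ball* of $v$ is $\mathcal N_v^\delta=\{v':d(v,v')\le\delta\}$. Following [1], let

$$\nu(\mathcal G)=\max_{v,v'\text{ adjacent}}|\mathcal N_v^\delta\setminus\mathcal N_{v'}^\delta|.$$

### B. Problem Formulation

There are $m$ identical agents, with positions $v(t)\in V^m$ at time $t=0,1,\dots$. In one step, each agent stays or crosses an edge. Several agents may share a node. For a *configuration* $a\in V^m$, define

$$V_c(a)=\bigcup_i\mathcal N_{a_i}^\delta,\qquad \phi(a)=|V_c(a)|,\qquad \phi^*=\max_a\phi(a).$$

We use the same notation for subfamilies of agents. The goal is to make $\phi(v(t))$ large.

An agent senses the subgraph induced by its ball. It also senses one bit, which equals 1 exactly when no other agent is within distance $\delta$. It has private randomness, and it can store a walk and follow it in either direction. Agents have no identifiers, nodes need no global names, and no messages are sent.

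### C. Solution Approach

Two difficulties arise. First, long-run optimality requires decisions based on corrupted estimates to be extremely rare, while fast progress requires frequent experiments. We reconcile these by a test that detects interference with exponentially small error. The test resembles carrier sensing, which yields product-form stationary laws in wireless scheduling (e.g., [13]).

Second, best responses can stop at a poor equilibrium. Our agents therefore begin by *reducing* their coverage until most of them are redundant. From such a configuration, best responses behave like the greedy algorithm.

The following consequence of [9] identifies the best ratio one can aim for.

**Proposition 2.1.** *Fix $\eta>0$. Suppose that a rule can be simulated in randomized polynomial time, and that for $\delta=1$ it achieves $\mathbb E\,\phi(v(t))\ge(1-1/e+\eta)\phi^*$ on every connected graph, at a time $t$ given by a fixed polynomial in $n$ and $m$. Then $\mathrm{NP}\subseteq\mathrm{BPP}$.*

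*Proof.* By [9], it is NP-hard to approximate the largest union of $m$ out of $q$ given sets within any constant factor above $1-1/e$. Given an instance, form a clique on the $q$ sets. For each element of their union, add $M=\lceil2q/\eta\rceil$ nodes adjacent to the sets that contain it.

An agent on an element node can move to an adjacent set node without losing coverage. A choice of sets whose union has size $x$ gives $\phi=q+Mx$. Hence the rule yields sets with expected ratio at least $1-1/e+\eta/2$. Independent repetitions give ratio $1-1/e+\eta/4$ with high probability. ∎

## III. Game Theoretic Formulation

### A. Coverage Game

We use the utilities of [1],

$$U_i(b,a_{-i})=|\mathcal N_b^\delta\setminus V_c(a_{-i})|,$$

where $a_{-i}$ lists the nodes of the agents other than $i$. They satisfy

$$\phi(b,a_{-i})=\phi(a_{-i})+U_i(b,a_{-i}),\tag{1}$$

so $\phi$ is a potential function. If the other agents stand still, agent $i$ obtains $U_i(b,a_{-i})$ by adding the bits it senses at the nodes of $\mathcal N_b^\delta$.

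### B. Stochastic Stability Concepts

A configuration $a$ is *stochastically stable* if $\limsup_{t\to\infty}\Pr[v(t)=a]$ does not tend to zero with the noise (cf. [14]). In both algorithms below, an agent is either idle or performing an experiment. The team is *at rest* when all agents are idle.

We need two facts about a finite irreducible Markov chain with stationary law $\mu$. The *tree formula* [15, Ch. 6] says that $\mu(x)$ is proportional to the sum, over spanning trees directed toward $x$, of the products of the transition probabilities on their edges. Also, let $q(x,y)$ be the probability that the chain started at $x$ reaches $y$ before returning to $x$. Observing the chain only on $\{x,y\}$ gives

$$\mu(x)q(x,y)=\mu(y)q(y,x).\tag{2}$$

## IV. Simultaneous Experiments in CFCM

This section shows that interference is a real obstacle for CFCM. Section V does not depend on it.

In CFCM, an idle agent at $a_i$ starts an experiment with probability $\epsilon^r$, where $r>0$. It draws $b$ uniformly from $a_i$ and its neighbors, and follows a prescribed *experiment path* from $a_i$ to $b$ that visits $\mathcal N_{a_i}^\delta\cup\mathcal N_b^\delta$. The bits sensed at the last visit to each node give estimates $\hat U(a_i)$ and $\hat U(b)$. The agent settles at one of the two nodes with probability proportional to $\epsilon^{-\hat U}$.

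States that are not at rest have stationary mass $O(\epsilon^r)$, so we observe the chain only at rest. Consider a passage between consecutive rest states that contains $\ell\ge1$ experiments. Define its *cost* as $(\ell-1)r$ plus the total estimated utility forgone in its decisions. For $a'\ne a$, the observed chain moves from $a$ to $a'$ with probability $\Theta(\epsilon^{r+c(a,a')})$, where $c(a,a')$ is the least cost of such a passage.

A passage with $\ell=1$ that changes the configuration is a *single move*. Its estimates are exact, so it costs $\max\{0,\phi(a)-\phi(a')\}\le\nu(\mathcal G)$.

**Proposition 4.1.** *If $r\ge2\nu(\mathcal G)$, the stochastically stable configurations of CFCM are exactly the coverage maximizers.*

*Proof.* By the tree formula, the stable configurations minimize $\psi(a)$, the least cost of a spanning tree directed toward $a$. A passage with $\ell\ge2$ costs at least $(\ell-1)r\ge\ell\nu(\mathcal G)$. It can therefore be replaced by at most $\ell$ single moves at no greater cost. After these replacements every configuration still has a path to the root, so we can extract a tree. Thus trees of single moves attain $\psi$.

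As in [5], reverse the path from $a'$ to $a$ in such a tree. This gives $\psi(a')\le\psi(a)+\phi(a)-\phi(a')$. By symmetry, $\psi+\phi$ is constant. ∎

The condition $r>\nu(\mathcal G)$ is obtained in [1, Lemmas 5.3 and 5.4] by redirecting one edge of a tree. That operation can create a cycle, and the conclusion can indeed fail.

**Proposition 4.2.** *There is a constant $c_0$ with the following property. For every integer $k>c_0$, there are a connected graph with $\nu(\mathcal G)=3k$ for $\delta=1$, and a choice of experiment paths, such that no coverage maximizer is stochastically stable when three agents run CFCM with $3k<r<4k-c_0$.*

*Proof.* Take row hubs $\rho_1,\rho_2,\rho_3$, column hubs $\gamma_1,\gamma_2,\gamma_3$, and cells $x_{jls}$ for $j,l\in\{1,2,3\}$ and $1\le s\le k$. Join $x_{jls}$ to $\rho_j$ and $\gamma_l$, join $x_{1ls}$ to $x_{2ls}$, and attach one leaf to $\rho_3$. Then $\nu(\mathcal G)=3k$, and every node other than a hub has degree at most three.

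We identify configurations that differ by a permutation of the agents. The configuration $a^\rho$ on the three row hubs covers $9k+4$ nodes. The configuration $a^\gamma$ on the three column hubs covers $9k+3$. All others cover at most $7k+O(1)$. Here and below, $O(1)$ is bounded independently of $k$ and $r$.

The experiment path from $v$ to $b$ visits the neighbors of $v$ one at a time, returning to $v$ after each. It then goes to $b$ and does the same there. Cells are visited in lexicographic order.

Let $\mathcal A$ be the set of configurations in which exactly two distinct column hubs are occupied. Assign one agent to each of these hubs, and call the third the *spare*. A *jump* is a transition to a different configuration. Jumps that need several experiments cost more than $3k$. For single moves from $\mathcal A$, there are two cases.

- If the spare is on a row hub, its moves cost $k+O(1)$, and vacating a column hub costs $2k+O(1)$.
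- Otherwise its moves cost $O(1)$, and vacating a column hub costs $3k+O(1)$.

In both cases, any given move of the spare is the next jump with probability $\Omega(\epsilon^{O(1)})$. The next jump leaves $\mathcal A\cup\{a^\gamma\}$ with probability $O(\epsilon^{k-O(1)})$. The spare can reach the free column hub in at most four moves. Considering successive blocks of four jumps, we find that from anywhere in $\mathcal A$,

$$\Pr[\text{the first exit from }\mathcal A\text{ is not to }a^\gamma]=O(\epsilon^{k-O(1)}).\tag{3}$$

Start at $a^\rho$, and let the agents at $\rho_1$ and $\rho_2$ begin experiments in the same step, with candidates $x_{111}$ and $x_{221}$. They visit adjacent cells simultaneously, so each estimates the utility of its hub as at most 2. Both therefore move at total cost at most $r+4$. Two jumps of cost zero then take them to $\gamma_1$ and $\gamma_2$, which puts the chain in $\mathcal A$. By (3),

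$$q(a^\rho,a^\gamma)=\Omega(\epsilon^{2r+4}).$$

Now start at $a^\gamma$. A single move costs $3k+O(1)$ and leads into $\mathcal A$. In a passage with two experiments, an agent is adjacent to the cells of another column only during its one visit to a row hub. At most one cell reading of each agent is therefore corrupted, and a jump costs at least $r+3k-O(1)$. Passages with more experiments cost at least $2r$. Both bounds are at least $6k-O(1)$, so (3) gives

$$q(a^\gamma,a^\rho)=O(\epsilon^{r+4k-O(1)}).$$

By (2), $\mu(a^\rho)=O(\epsilon^{4k-r-O(1)})$. This tends to zero if $c_0$ is large enough. ∎

## V. Guarded Coverage Maximization

We now present the guarded coverage maximization (GCM) algorithm. We analyze first its limiting behavior and then its transient behavior.

### A. GCM Algorithm

Given an integer $L\ge2$, set

$$\epsilon=e^{-L^2},\quad J=L^2,\quad K=L^6,\quad D=L^8,\quad p=L^{-25},\quad t_0=L^{33}.$$

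Let $W$ be the random walk that moves from $v$ to each neighbor with probability $1/(2\max\{L,\deg v\})$ and otherwise stays.

Agent $i$ has a *home* $a_i$, where it stands while idle. It also keeps its *age*, a step counter that stops at $2t_0$. Its experiments are divided into *slots* of $5D$ steps. The slots of different agents need not be aligned.

A *trip* takes one slot. The agent follows a walk of $D$ steps from its home to a *target*, stands there for the middle $3D$ steps, and retraces the walk. A trip is *fresh* if its walk is newly drawn from $W$.

> **Algorithm I: Guarded Coverage Maximization (GCM)**
>
> At each step, an idle agent starts the following experiment with probability $p$.
>
> 1. **Post** (1 slot). Make a fresh trip and store its walk. Call its target the *post*.
> 2. **First guard** ($K$ slots). In each slot, toss a fair coin to choose between a trip to the post and a fresh trip.
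> 3. **Survey** ($J+1$ slots). Make a trivial trip to $b_0=a_i$ and fresh trips to $b_1,\dots,b_J$. Instead of standing at $b_j$, tour its ball depth-first and add one sensed bit per node to obtain $\hat U(b_j)$.
> 4. **Second guard** ($K$ slots). Repeat step 2. The experiment *passes* if the bit was 1 throughout the middle part of every trip to the post in both guards.
> 5. **Move** (1 slot). Choose a new home and walk to it. The choice depends on the age at the start of the experiment.
>    - *Age below $t_0$:* among those of $b_1,\dots,b_J$ with the largest ball, take the first with the smallest $\hat U$.
>    - *Age in $[t_0,2t_0)$:* take the first of $b_1,\dots,b_J$ with the largest $\hat U$.
>    - *Age $2t_0$:* if the experiment passed, draw $j\in\{0,\dots,J\}$ with probability proportional to $\epsilon^{-\hat U(b_j)}$ and take $b_j$. Otherwise take $b_0$.
> 6. **Trail** ($2K$ slots). Make fresh trips from the new home, and then become idle.

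Steps 1–5 form the *core* of the experiment. The last choice rule is log-linear learning [4] applied to a random list of proposals, a known device in Monte Carlo sampling (e.g., [16]). An agent stores $O(J)$ walks, the map of one ball, and some counters and estimates.

Every experiment lasts

$$T=5D(4K+J+3)=O(L^{14})$$

steps. Hence the *schedule*, which records who starts an experiment and when, is independent of all other random choices.

For the rest of this section, assume $L\ge\max\{n,m,L_0\}$, where $L_0$ is a sufficiently large absolute constant. All implied constants are absolute. A tour takes fewer than $2n$ steps, so it fits in its slot. (For smaller $L$, tours may be truncated in any way.) Note that $mpT=O(L^{-10})$, and put $\zeta=e^{-L^5/16}$.

### B. Limiting Behavior

We begin by showing that fresh targets are almost uniform.

**Lemma 5.1.** *From any home, the target of a fresh trip is within total variation distance $\zeta$ of the uniform law on $V$. It equals any given node with probability at least $1/(2n)$.*

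*Proof.* We have $W=I-\mathcal L/(2L)$, where $\mathcal L$ is the graph Laplacian, whose eigenvalues lie in $[0,n]$. A unit vector orthogonal to the constants has an entry of magnitude at least $n^{-1/2}$ and an entry of the opposite sign. The Cauchy–Schwarz inequality along a path between these entries shows that its Laplacian quadratic form is at least $n^{-2}$. Thus every entry of $W^D$ is within $(1-1/(2L^3))^D\le e^{-L^5/2}$ of $1/n$. ∎

Suppose that the team is at rest at a time $\tau\ge2t_0$, and fix the subsequent schedule. Call an experiment *spoiled* if one of its guards lies entirely within the time span of some other experiment.

Define the *ideal process* by making two changes to GCM. First, each fresh target is drawn uniformly and independently, and its walk is drawn from $W$ conditioned on the endpoints. Second, spoiled experiments always choose $b_0$. The next lemma shows that the second change almost never matters.

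**Lemma 5.2.** *In the ideal process, a spoiled experiment passes with probability at most $\zeta$.*

*Proof.* Let a guard of experiment $e$ lie within the span of experiment $e'$. Middle parts of slots last $3D$ steps, and the gaps between them last $2D$ steps. Hence the middle part of each slot of this guard overlaps the middle part of some slot of $e'$. Pair these two slots.

Keep only every other slot of the guard. The retained middle parts are $7D$ steps apart, so their partners are distinct. Discard the at most $J+3$ pairs whose slot of $e'$ belongs to neither a guard nor the trail. At least $K/2-J-3\ge K/4$ pairs remain.

Condition on the post of $e$. In each pair, with probability at least $1/(4n)$, experiment $e$ makes a trip to its post while $e'$ makes a fresh trip to the same node. These events involve distinct coins and targets, so they are independent. Any one of them makes $e$ fail. Thus $e$ passes with probability at most $(1-1/(4n))^{K/4}\le\zeta$. ∎

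An unspoiled experiment may also fail, with a probability that depends on the configuration. The trail ensures that this does not bias the dynamics. As a result, coverage that has been attained is kept for a very long time.

**Lemma 5.3.** *Let the team be at rest in configuration $a$ at a time $\tau\ge2t_0$, and fix an integer $0\le s\le e^{4L^4}$. Then*

$$\Pr[\phi(v(\tau+s))\ge\phi(a)]=1-O(1/L).$$

*Proof.* The team is at rest at time $\tau+s$ except with probability at most $mpT$. Condition on a schedule up to that time for which it is at rest. There are at most $ms$ trips and at most $ms$ experiments. By Lemmas 5.1 and 5.2, GCM and the ideal process can be coupled to agree except with probability $2ms\zeta=O(1/L)$. It suffices to study the ideal process.

Let $e$ be an unspoiled experiment of agent $i$. Since all experiments have the same length, any other experiment $e'$ falls into one of two cases.

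- It starts no later than the first guard of $e$. Then it ends before that guard ends. Its trail has $2K$ slots, so its core ended before $e$ started.
- It starts later. Then it ends after $e$ does, so it must start after the second guard of $e$ has begun. Its move therefore comes after the core of $e$.

Consequently, the cores of unspoiled experiments are disjoint, and no other home changes during the core of $e$. Moreover, all other agents are idle during the survey of $e$, so its estimates are exact.

Condition also on the history up to the start of $e$, and let $x$ be the configuration of homes at that time. The first guard begins one slot later. Hence every trip of another agent that overlaps a guard of $e$ is generated from $x_{-i}$ by random choices that have not yet been made. The post is uniform whatever $x_i$ is. It follows that $e$ passes with a probability $g_e(x_{-i})$ that does not depend on $x_i$ or on the earlier history. Passing is also independent of $b_1,\dots,b_J$.

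Put $\pi(x)=\epsilon^{-\phi(x)}$. By (1), experiment $e$ changes $x$ to $x'=(b,x_{-i})\ne x$ with probability

$$Q_e(x,x')=g_e(x_{-i})\,\frac Jn\,\mathbb E\left[\frac{\pi(x')}{\pi(x)+\pi(x')+Z}\right],$$

where $Z$ is the sum of $\pi(\cdot,x_{-i})$ over $J-1$ independent uniform nodes. The quantity $\pi(x)Q_e(x,x')$ is symmetric in $x$ and $x'$, so $Q_e$ preserves $\pi$.

The final configuration has law $Q(a,\cdot)$, where $Q$ is the ordered product of the kernels $Q_e$ of the unspoiled experiments. Since $Q$ preserves $\pi$, we have $Q(a,a')\le\pi(a')/\pi(a)$. This is at most $\epsilon$ whenever $\phi(a')<\phi(a)$. Summing over such $a'$ gives at most $n^m\epsilon\le L^Le^{-L^2}=O(1/L)$. ∎

Next we bound the time needed to find a maximizer.

**Lemma 5.4.** *From any state at a time at least $2t_0$, with probability $1-O(1/L)$ the team is at rest in a coverage maximizer at some time within the next $s^*=\lceil e^{3L^4}\rceil$ steps.*

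*Proof.* Fix a maximizer $a^*$. With probability at least $1/2$, no experiment starts in the next $T$ steps, and the team is then at rest. Treat the agents $i=1,\dots,m$ in turn, stopping if the current configuration $a$ is optimal.

If $a$ is not optimal, some node lies outside $V_c(a_{-i})$. With probability at least $p/2$, agent $i$ starts at once and no other agent starts during its experiment. With probability at least $1/(2n)^2$, its post lies outside $V_c(a_{-i})$ and $b_1=a_i^*$. The experiment then passes, and it selects $b_1$ with probability at least $\epsilon^n/(J+1)$. The product of these three bounds is at least $L^{-30}e^{-L^3}$.

Thus each block of $(m+1)T$ steps succeeds with conditional probability at least $\frac12L^{-30L}e^{-L^4}\ge e^{-2L^4}$. There are $\lfloor s^*/((m+1)T)\rfloor\ge Le^{2L^4}$ blocks, so all fail with probability at most $e^{-L}$. ∎

### C. Transient Behavior

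During the first $2t_0$ steps, experiments are unlikely to overlap at all. We can therefore compare GCM with the following *sequential process*.

Let $V^*$ be the set of nodes whose balls have maximum size. Let $N_1$ and $N_2$ be independent $\mathrm{Binomial}(t_0,mp)$ variables. The process makes $N_1$ contraction updates and then $N_2$ greedy updates, each by an independently and uniformly chosen agent $i$. A *contraction update* moves $i$ to a uniformly random minimizer of $U_i(\cdot,a_{-i})$ over $V^*$. A *greedy update* moves $i$ to a uniformly random maximizer of $U_i(\cdot,a_{-i})$ over $V$.

**Lemma 5.5.** *Suppose that all agents are idle and have age zero at time zero. There is a coupling under which, with probability $1-O(1/L)$, GCM is at rest at time $2t_0$ in the final configuration of the sequential process.*

*Proof.* Let every agent toss its starting coin at every step, ignoring the result while it is busy. Replace the $m$ tosses of each step by one draw: with probability $mp$ a single uniformly chosen agent gets a head, and otherwise nobody does. Over $2t_0$ steps, this changes the law by $O(t_0m^2p^2)=O(1/L)$ in total variation.

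The probability that two heads are at most $T$ steps apart, or that a head occurs in the last $T$ steps, is at most $2t_0T(mp)^2+Tmp=O(1/L)$. Outside this event, every head starts an isolated experiment with exact estimates.

By Lemma 5.1, the candidates of an experiment can be replaced by independent uniform nodes, with error at most $J\zeta$. These include every node except with probability $ne^{-J/n}\le Le^{-L}$. Given that they do, their order of first appearance is uniform, so step 5 performs the required update. The expected number of heads is at most $2L^9$, so these errors total $O(1/L)$. ∎

Contraction need not bring the agents to a common node. It does, however, make any prescribed small group of them cover almost everything that the whole team covers.

**Lemma 5.6.** *Let $m\ge2$ and $0<\theta<1$, and fix a set $R$ of $\lceil\theta m\rceil$ agents. Let $\bar a$ be the configuration after the contraction updates. Then $\phi(\bar a)\ge\phi^*/m$ with probability $1-O(1/L)$, and*

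$$\mathbb E\,|V_c(\bar a)\setminus V_c(\bar a_R)|=O(L^{-\theta})\,\phi^*.$$

*Proof.* Extend the contraction updates to an infinite sequence independent of $N_1$, and let $C_k$ be the covered set after $k$ updates. Put $w=L^2$. Let $H$ be the event that every agent appears in the first $w$ updates. Let $G$ be the event that $H$ holds, $N_1\ge2w$, and every agent appears in updates $N_1-w+1,\dots,N_1$.

Since $\mathbb EN_1\ge L^8$ and $me^{-w/m}\le Le^{-L}$, we have $\Pr[G]=1-O(1/L)$. On $G$ the agents occupy nodes of $V^*$, which gives the first claim.

On $H$, after the first $w$ updates, the minimum of $U_i$ over $V^*$ is always zero, since it is attained at another agent's node. An update therefore moves agent $i$ to a uniform node of $S(V_c(a_{-i}))$, where

$$S(C)=\{b\in V^*:\mathcal N_b^\delta\subseteq C\}.$$

The new covered set is $V_c(a_{-i})$. Hence $C_k$ is nonincreasing for $k\ge w$ and changes at most $n$ times.

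The binomial variable $N_1$ has variance at least $L^8/2$, so each of its values has probability $O(L^{-4})$. By independence,

$$
\begin{aligned}
\Pr[G,\ C_{N_1}\ne C_{N_1-w}]
&\le\sum_{k>w}\Pr[H,\ C_k\ne C_{k-1}]\,\Pr[k\le N_1<k+w]\\
&\le nw\cdot O(L^{-4})=O(1/L).
\end{aligned}\tag{4}
$$

Now condition on $N_1$, on the sequence of updating agents, and on the first $N_1-w$ updates, in such a way that $G$ holds. Write $C=C_{N_1-w}$, and let $h$ be the conditional probability that $C_{N_1}\ne C$.

For each remaining update, draw an independent uniform node of $S(C)$, and use it as the destination as long as the covered set remains $C$. Let $z_i$ be the last node drawn for agent $i$. The nodes $z_1,\dots,z_m$ are independent and uniform on $S(C)$. If $C_{N_1}=C$, then $\bar a=z$.

For $v\in C$, let $f_v$ be the fraction of nodes in $S(C)$ whose balls miss $v$. If every $z_i$ misses $v$, the covered set must have changed. Thus $f_v^m\le h$, and so $f_v^{|R|}\le h^\theta$. The conditional expectation of $|V_c(\bar a)\setminus V_c(\bar a_R)|$ is therefore at most

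$$|C|\,h+\sum_{v\in C}f_v^{|R|}\le2\phi^*h^\theta.$$

By Jensen's inequality and (4), $\mathbb E[h^\theta\mathbf 1_G]\le(\mathbb E[h\mathbf 1_G])^\theta=O(L^{-\theta})$. The complement of $G$ contributes $O(\phi^*/L)$. ∎

We now adapt the greedy argument of [8] to agents that give up their old nodes when they move.

**Lemma 5.7.** *The final configuration $a$ of the sequential process satisfies*

$$\mathbb E\,\phi(a)\ge\left(1-\frac1e-O\!\left(\frac{\ln\ln L}{\ln L}\right)\right)\phi^*.$$

*Proof.* With probability $1-O(1/L)$, every agent makes a greedy update. This settles the case $m=1$, so let $m\ge2$.

Put $\theta=\ln\ln L/\ln L$. Extend the sequence of greedily updating agents indefinitely, and let $R$ consist of the last $\lceil\theta m\rceil$ agents to make a first appearance. This set is independent of the contraction updates, so Lemma 5.6 applies to it.

Consider a greedy update by agent $i$ from a configuration $x$, and let $g=\phi^*-\phi(x)$ be the current gap. The $m$ balls of a maximizer contain at least $\phi^*-\phi(x_{-i})=g+U_i(x)$ nodes outside $V_c(x_{-i})$. One of these balls contains at least a fraction $1/m$ of them. Hence the new gap $g'$ satisfies

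$$g'\le(1-1/m)\,g+U_i(x).\tag{5}$$

It also satisfies $g'\le g$, because the agent may keep its node.

Apply (5) to the first update of each agent outside $R$, and apply $g'\le g$ to all other updates. At the first update of $i\notin R$, the nodes counted by $U_i(x)$ lie in $\mathcal N_{\bar a_i}^\delta$. They lie outside $\mathcal N_{\bar a_j}^\delta$ for every agent $j$ whose first update comes later, and this includes every $j\in R$. These node sets are therefore disjoint subsets of $V_c(\bar a)\setminus V_c(\bar a_R)$.

By Lemma 5.6, the gap before the greedy updates is at most $(1-1/m)\phi^*$ with probability $1-O(1/L)$. So, with probability $1-O(1/L)$,

$$\phi^*-\phi(a)\le(1-1/m)^{m-|R|+1}\phi^*+|V_c(\bar a)\setminus V_c(\bar a_R)|.$$

Since $m-|R|+1\ge(1-\theta)m$, the first coefficient is at most $e^{\theta-1}\le1/e+\theta$. By Lemma 5.6, the second term has expectation $O(L^{-\theta})\phi^*=O(\phi^*/\ln L)$. ∎

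Combining the limiting and transient estimates gives the main result.

**Theorem 5.8.** *There are absolute constants $c$ and $L_0$ such that the following holds. Let $\mathcal G$ be a connected graph with $n$ nodes, and let $m$ agents with sensing range $\delta\ge1$ run GCM with $L\ge\max\{n,m,L_0\}$.*

*(a) For arbitrary initial positions, ages and unfinished experiments,*

$$\Pr[\phi(v(t))=\phi^*]\ge1-\frac cL\qquad\text{for every }t\ge e^{4L^4}.$$

*In particular, as $L\to\infty$, every stochastically stable configuration maximizes coverage.*

*(b) If the agents are idle and have age zero at time zero, then for arbitrary initial positions,*

$$\mathbb E\,\phi(v(t))\ge\left(1-\frac1e-c\,\frac{\ln\ln L}{\ln L}\right)\phi^*\qquad\text{for every }t\ge2L^{33}.$$

*Proof.* (a) Fix $t\ge e^{4L^4}$. Then $t-s^*\ge2t_0$. Let $\tau$ be the first time at or after $t-s^*$ at which the team is at rest in a maximizer. By Lemma 5.4, $\tau\le t$ with probability $1-O(1/L)$. On this event, apply the strong Markov property at $\tau$ and Lemma 5.3 with $s=t-\tau\le s^*$.

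(b) For $2t_0\le t\le e^{4L^4}$, combine Lemmas 5.5 and 5.7 with Lemma 5.3 at $\tau=2t_0$. For larger $t$, use part (a). ∎

Theorem 5.8 shows that one family of rules, defined without reference to the graph, selects the coverage maximizers on every connected graph. Moreover, for each fixed $\eta>0$ there is a constant $L_\eta$ such that $L=\max\{n,m,L_\eta\}$ gives expected ratio $1-1/e-\eta$ in part (b) after polynomially many steps. By Proposition 2.1, no efficiently computable rule achieves $1-1/e+\eta$ in polynomial time unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

## VI. Conclusion

We considered graph coverage by agents that send no messages and sense only one bit about each other. For CFCM, two overlapping experiments can make the optimum unstable even when $r>\nu(\mathcal G)$, while $r\ge2\nu(\mathcal G)$ restores optimality.

GCM detects harmful overlaps, which removes the graph-dependent exponent and allows much more frequent experiments. Given a bound $L$ on the numbers of nodes and agents and a common start, it approaches the expected ratio $1-1/e$ in time polynomial in $L$ and keeps that guarantee at all later times. In the long run, it attains maximum coverage with probability $1-O(1/L)$. We do not know whether these guarantees can be obtained with memory that depends only on the local neighborhood, or with polynomials of practical degree.
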